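\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mathtools,enumitem}

\newcommand{\re}{\mathbb{R}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\sO}{\mathscr{O}}
\newcommand{\Kr}{K^{\mathrm{reg}}}
\newcommand{\Sym}{\mathtt{S}}
\newcommand{\st}{\mathit{s.t.}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{exm}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Moment and Tensor Recovery at a Fixed Order]
{Exact Moment-SOS Relaxations of Fixed Order for Moment and Tensor Recovery}
\author{Claude}
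\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the recovery of a measure or a symmetric tensor, with atoms in a semialgebraic set, from $m$ linear equations on its moments of degree at most $d$. Huang, Nie and Wang proved that Moment-SOS relaxations solve these problems at some unspecified order, provided an unknown dual solution satisfies second order optimality conditions. We show that, on suitable open sets of objectives, a relaxation whose order depends only on the degrees is exact and flat, with no such proviso. For moment recovery this holds for all interior data, and for almost all feasible data the output can be made as short as possible. For general tensor recovery, one pair of objectives works for every right hand side. For generic equations on the unit sphere of $\re^n$ and $d\ge3$, an order at most $d$ gives length $(1+o(1))m/n$ as $n$ and $m/(dn)$ tend to infinity. This length is asymptotically optimal.
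\end{abstract}

\subjclass[2020]{Primary: 90C23, 15A69; Secondary: 90C22, 44A60.}
\keywords{moment, tensor, recovery, flat truncation, relaxation order, decomposition length}

\maketitle

\section{Introduction}

Let $a=(a_1,\dots,a_m)$ be a tuple of polynomials of degree at most $d$ in $x=(x_1,\dots,x_n)$, and let $b\in\re^m$. The moment recovery problem (MRP) asks for a positive measure $\mu$ such that
\begin{equation}\label{mrp}
\int a_i\,d\mu=b_i,\quad i=1,\dots,m,
\end{equation}
and whose support lies in a given set
\begin{equation}\label{K}
K=\{x\in\re^n:\ c_i(x)=0\ (i\in\mE),\ c_j(x)\ge0\ (j\in\mI)\}.
\end{equation}
Here the $c_i,c_j$ are polynomials, and we put
\[
d_K\coloneqq\max\{1,\ \lceil\deg(c_i)/2\rceil\ (i\in\mE\cup\mI)\}.
\]
The number of atoms of $\mu$ is its \emph{length}, and short solutions are preferred. A standard method, going back to Nie \cite{NieA}, is to choose a sum of squares (SOS) polynomial $R$ and to minimize $\int R\,d\mu$ subject to \eqref{mrp} by Lasserre's Moment-SOS relaxations \cite{Las}. The atoms can be extracted once a minimizer is flat.

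Our starting point is the convergence theorem of Huang, Nie and Wang \cite[Theorem~3.2]{HNW}, which builds on \cite{HNY,NieOpt}. It takes $R$ generic of degree $2\lceil d/2\rceil$. It assumes that the description of $K$ is archimedean and that the dual problem has a maximizer $\lambda^*$. It also assumes the linear independence constraint qualification (LICQC), strict complementarity and second order sufficiency at each minimizer of $R-\sum_i\lambda_i^*a_i$ on $K$. The conclusion is that all relaxations of sufficiently high order are tight and that their minimizers have flat truncations. No bound on the order is given. The bound on the length is $m$ \cite[Proposition~3.1]{HNW}, although the experiments in \cite{HNW} return shorter measures. Related work treats flat truncation in polynomial optimization \cite{BM}, asymptotic convergence for generalized moment problems \cite{GM}, and dual attainment \cite{HMS}.

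\subsection*{Tensor recovery}

Let $\Sym^d(\re^n)$ be the space of real symmetric tensors of order $d$. Its dimension is $N_d\coloneqq\binom{n+d-1}{d}$. Suppose $K$ lies in the unit sphere and $\mF_1,\dots,\mF_m\in\Sym^d(\re^n)$ are given. The tensor recovery problem (TRP) asks for a tensor and a decomposition
\begin{equation}\label{trp}
\mA=\sum_{j=1}^r t_j\,u_j^{\otimes d},\quad u_j\in K,
\qquad\text{with}\quad \langle\mF_i,\mA\rangle=b_i\ \ (i=1,\dots,m).
\end{equation}
If the weights $t_j$ must be positive, this is an MRP. In the general TRP they may have either sign. This case is treated in \cite[Theorem~5.1]{HNW} with two measures and two objectives, again under optimality conditions and at an unspecified order.

By counting parameters, almost every $b$ requires $r\ge m/n$. On the existence side, Blekherman and Teitler \cite{BT} showed that the maximal real rank is at most twice the generic rank. Buczy\'nski and Micha{\l}ek \cite{BuM} showed that, for $n\times n\times n$ tensors, the ratio of maximal rank to maximal border rank tends to one. We ask whether a convex relaxation can reach lengths of this size.

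\subsection*{Contributions}

We keep the relaxations of \cite{HNW}, but we fix the order $k$ and choose the objective. The objective is a small positive perturbation of an SOS polynomial of degree $2k$ that vanishes on a suitable finite set. The only hypothesis on $K$ is that the LICQC holds on a dense subset. We assume no archimedean condition and nothing about dual solutions. The results are the following.

\begin{enumerate}[label=(\roman*)]
\item For every $b$ in the interior of the feasible cone of the MRP, the relaxation of order $d+d_K+1$ is exact and flat on a nonempty open set of SOS objectives. For almost every feasible $b$, order $d+d_K$ suffices, and the open set can be chosen so that the output is a shortest solution of \eqref{mrp}. See Theorem~\ref{thm:mrp}.

\item For the general TRP, one open set of objectives makes the relaxation of order $d+d_K$ exact and flat for \emph{all} $b\in\re^m$ at once. For almost every $b$, the length is at most twice the minimum. See Theorem~\ref{thm:trp}, and Theorem~\ref{thm:odd} for positive weights.

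\item Suppose the sphere equation is the only equality constraint, the $\mF_i$ are generic, and $d\ge3$. Then an order at most $d-1+d_K$ gives length $(1+o(1))m/n$ for all $b$, as $n$ and $m/(dn)$ tend to infinity. This improves the bound $m$ by a factor asymptotic to $n$, which is the best possible. For $m=N_d$, fixed $d$ and large $n$, the order is also the least possible. See Theorem~\ref{thm:short} and Proposition~\ref{prop:lower}.
\end{enumerate}

Our objectives are not arbitrary generic ones, and their degree may exceed $2\lceil d/2\rceil$. Some restriction on the objective is unavoidable at a fixed order, by Example~\ref{ex:dense}. In (i) the open set generally depends on $b$, while in (ii) and (iii) it does not. The case $m=N_d$ of (iii) contains a bound on the maximal real symmetric rank. What we claim as new there is that a relaxation of optimal order attains it.

Several ingredients come from earlier work. Sums of squares of generators of a vanishing ideal serve as certificates in super-resolution \cite{GHJV}. The persistence of exactness under perturbation was studied in \cite{CAPT} for rank one solutions of semidefinite relaxations, and in \cite{DP} for sparse measures. The doubling in (ii) follows the idea of \cite{BT}, and (iii) uses the stationarity argument of \cite{Adl,BC}.

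Section~\ref{sec:pre} fixes the terminology. Section~\ref{sec:mrp} treats the MRP. Sections~\ref{sec:pos} and~\ref{sec:gen} treat positive and general tensor recovery.

\section{Preliminaries}\label{sec:pre}

\subsection*{Notation}

We write $\re[x]_k$ for the real polynomials of degree at most $k$, and $\Sigma[x]_{2k}$ for the SOS polynomials of degree at most $2k$. The norm $\|p\|$ is the Euclidean norm of the coefficients of $p$. The vector $[x]_k$ lists the monomials of degree at most $k$. A property is \emph{generic} if it holds outside a proper real algebraic subset. ``Almost every'' and ``null'' refer to Lebesgue measure.

A vector $w=(w_\alpha)_{|\alpha|\le2k}$ acts on $\re[x]_{2k}$ by $\langle\sum p_\alpha x^\alpha,w\rangle=\sum p_\alpha w_\alpha$. The localizing matrix $L_q^{(k)}[w]$ represents the quadratic form $p\mapsto\langle qp^2,w\rangle$ on $\re[x]_{k-\lceil\deg(q)/2\rceil}$. The moment matrix is $M_k[w]=L_1^{(k)}[w]$. For $k\ge d_K$, put
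\[
\sS_k\coloneqq\{w:\ M_k[w]\succeq0,\ L^{(k)}_{c_i}[w]=0\ (i\in\mE),\ L^{(k)}_{c_j}[w]\succeq0\ (j\in\mI)\}.
\]
Let $Q_k$ be the set of sums $\sigma_0+\sum_{j\in\mI}\sigma_jc_j+\sum_{i\in\mE}q_ic_i$ in which $\sigma_0$ and the $\sigma_j$ are SOS and every term has degree at most $2k$. A vector $w\in\sS_k$ is \emph{flat} if
\[
\rank M_{k-d_K}[w]=\rank M_k[w].
\]
A flat $w$ is the moment vector of a unique measure on $K$, and that measure has $\rank M_k[w]$ atoms \cite{CF}.

A point $u\in K$ is \emph{regular} if $c_j(u)>0$ for all $j\in\mI$ and the gradients $\nabla c_i(u)$, $i\in\mE$, are linearly independent. The regular points form a smooth semialgebraic manifold $\Kr$, which is open in $K$. The following is assumed throughout.

\begin{ass}\label{ass}
The set $\Kr$ is dense in $K$, and $a_1,\dots,a_m$ are linearly independent as functions on $K$.
\end{ass}

A point at which the LICQC holds is a limit of regular points. So the first condition says that the LICQC holds on a dense subset of $K$. For a feasible problem, the second condition is met by deleting redundant equations.

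Let $U=\{u_1,\dots,u_r\}\subseteq\Kr$. We call $U$ \emph{$e$-independent} if the vectors $[u_j]_e$ are linearly independent. Equivalently, there are Lagrange polynomials $\ell_j\in\re[x]_e$ with $\ell_j(u_l)=\delta_{jl}$. We call $U$ \emph{spanning} if $\lambda=0$ is the only vector for which the function $\lambda^Ta$ on $\Kr$ vanishes, together with its differential, at every point of $U$. Consider the map
\begin{equation}\label{Phi}
\Phi_r:(\Kr)^r\times\re^r\to\re^m,\qquad \Phi_r(u,t)=\sum_{j=1}^rt_j\,a(u_j).
\end{equation}
If its differential at $(u,t)$ is onto, then $\{u_1,\dots,u_r\}$ is spanning. The converse holds when all $t_j\ne0$. We will use that the critical values of $\Phi_r$ form a null set (Sard's theorem), and that $\overline B\setminus B$ is null for every semialgebraic set $B\subseteq\re^m$ \cite[Section~2.8]{BCR}.

Given an order $k$, let $J_U$ be the space of polynomials in $\re[x]_k$ that vanish on $U$. Let $J_U^2$ be the span of the products of two elements of $J_U$. A \emph{well polynomial} for $U$ is
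\[
W=g^Tg\in\Sigma[x]_{2k},
\]
where the entries of $g$ form a basis of $J_U$. It is computed from $U$ by linear algebra. Our objectives are taken from the sets
\[
\sO(W,\delta)\coloneqq\{R\in\re[x]_{2k}:\ \|R-W\|<\delta,\ R>0\text{ on }K\}.
\]
Such a set contains $W+\epsilon R_0$ for any $R_0\in\re[x]_{2k}$ that is positive on $K$ and all small $\epsilon>0$. It also contains a nonempty open subset of $\re[x]_{2k}$, namely the interior points of $\Sigma[x]_{2k}$ at distance less than $\delta$ from $W$.

\section{The Moment Recovery Problem}\label{sec:mrp}

Let $k\ge\max\{d/2,d_K\}$ and $R\in\re[x]_{2k}$. Let $\phi^*$ be the infimum of $\int R\,d\mu$ over the measures on $K$ that have finite moments up to degree $2k$ and satisfy \eqref{mrp}. The moment and SOS relaxations of order $k$ are
\begin{equation}\label{pk}
\left\{\begin{array}{cl}
\min&\langle R,w\rangle\\
\st&\langle a_i,w\rangle=b_i\ (i=1,\dots,m),\quad w\in\sS_k,
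\end{array}\right.
\end{equation}
\begin{equation}\label{dk}
\left\{\begin{array}{cl}
\max&b^T\lambda\\
\st&R-\lambda^Ta\in Q_k.
\end{array}\right.
\end{equation}
Their values are denoted by $\phi_k$ and $\psi_k$. We say that the relaxation is \emph{exact} if $\phi_k=\psi_k=\phi^*$, all three values are attained, and every minimizer $w$ of \eqref{pk} is flat. It is exact \emph{with length at most $r$} if also $\rank M_k[w]\le r$ for every minimizer. If order $k$ is exact, then all higher orders have the same value, and their minimizers have flat truncations in degree $2k$. Thus exactness includes the conclusion of \cite[Theorem~3.2]{HNW}.

We begin with three lemmas. The first is a form of the known regularity bound for the square of an ideal of points \cite{Cha,GGP}. We give a direct proof.

\begin{lem}\label{lem:square}
Let $U=\{u_1,\dots,u_r\}$ have Lagrange polynomials $\ell_j\in\re[x]_{k-1}$. Then
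\begin{equation}\label{split}
\re[x]_{2k}=J_U^2+\sum_{j}\ell_jJ_U+\spn\{\ell_1^2,\dots,\ell_r^2\}.
\end{equation}
Moreover, $J_U^2$ consists of the polynomials in $\re[x]_{2k}$ that vanish on $U$ together with their gradients, and its codimension is $r(n+1)$.
\end{lem}

\begin{proof}
If $\varphi$ is affine and $\varphi(u_j)=0$, then $\varphi\ell_j\in J_U$. For $l\ne j$, take an affine $\chi$ with $\chi(u_j)=0$ and $\chi(u_l)=1$. Then
\begin{equation}\label{cross}
\ell_j\ell_l=(\chi\ell_j)\,\ell_l+\ell_j\,\big((1-\chi)\ell_l\big)\in\ell_lJ_U+\ell_jJ_U .
\end{equation}
Since $\re[x]_k=J_U\oplus\spn\{\ell_1,\dots,\ell_r\}$, this proves \eqref{split}. Multiplying \eqref{cross} by an affine $\varphi$ that vanishes at both $u_j$ and $u_l$ shows that $\varphi\ell_j\ell_l\in J_U^2$.

Fix $j$ and $h\in J_U$. Write $h=\sum_i(x-u_j)_i\,h_i$ with $h_i\in\re[x]_{k-1}$. The polynomials $(x-u_j)_i\,\ell_j$ and $h_i-\sum_lh_i(u_l)\ell_l$ lie in $J_U$. Hence
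\[
\ell_jh\equiv\sum_l\varphi_l\,\ell_j\ell_l\pmod{J_U^2},
\qquad \varphi_l\coloneqq\sum_ih_i(u_l)(x-u_j)_i .
\]
We have $\varphi_l(u_j)=0$ and $\varphi_l(u_l)=h(u_l)=0$, so the terms with $l\neq j$ lie in $J_U^2$. By \eqref{split}, every $p\in\re[x]_{2k}$ is therefore congruent modulo $J_U^2$ to a sum $\sum_j\zeta_j\ell_j^2$ with affine $\zeta_j$. The value and gradient of $p$ at $u_j$ are those of $\zeta_j\ell_j^2$. They vanish if and only if $\zeta_j=0$. The remaining claims follow.
\end{proof}

The second lemma says that, near a well polynomial, nonnegativity is certified without raising the degree.

\begin{lem}\label{lem:stable}
Let $U=\{u_1,\dots,u_r\}\subseteq\Kr$ be $(k-d_K)$-independent, with well polynomial $W$. Let $K_0$ be a neighborhood of $U$ in $K$. There is $\eta>0$ such that the following hold for every $p\in\re[x]_{2k}$ with $\|p-W\|\le\eta$ and $p\ge0$ on $K_0$.
\begin{enumerate}[label=(\roman*)]
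\item We have $p\in Q_k$, and $\langle p,w\rangle\ge0$ for all $w\in\sS_k$.
\item If $w\in\sS_k$ and $\langle p,w\rangle=0$, then $w$ is flat and $\rank M_k[w]\le r$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\ell_j\in\re[x]_{k-d_K}$ be Lagrange polynomials for $U$, and write $W=g^Tg$. The gradients at $u_j$ of the polynomials $(x-u_j)_i\,\ell_j\in J_U$ span $\re^n$. Hence $W$ has zero gradient and positive definite Hessian at $u_j$. Consider the equations
\[
\nabla p(v)=\sum_{i\in\mE}\gamma_i\nabla c_i(v),\qquad c_i(v)=0\quad(i\in\mE)
\]
in $(v,\gamma)$. For $p=W$ they have the solution $(u_j,0)$. The Jacobian there is nonsingular, because $\nabla^2W(u_j)\succ0$ and the $\nabla c_i(u_j)$ are independent. For $p$ near $W$, the implicit function theorem gives solutions $(v_j,(\gamma_{ij})_{i})$ that depend continuously on $p$. The inequalities defining $K$ are strict at $u_j$, so $v_j\in K_0$ when $p$ is close to $W$.

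Put $V=\{v_1,\dots,v_r\}$. Inverting the matrix $(\ell_j(v_l))$ gives Lagrange polynomials $\tilde\ell_j\in\spn\{\ell_1,\dots,\ell_r\}$ for $V$. The entries of $\tilde g\coloneqq g-\sum_jg(v_j)\tilde\ell_j$ form a basis of $J_V$. The polynomial
\[
h_j\coloneqq\tilde\ell_j\cdot\big(1-\nabla\tilde\ell_j(v_j)^T(x-v_j)\big)\in\re[x]_k
\]
satisfies $h_j(v_l)=\delta_{jl}$ and $\nabla h_j(v_j)=0$. Consequently
\[
\tilde p\coloneqq p-\sum_jp(v_j)h_j^2-\sum_{j}\sum_{i\in\mE}\gamma_{ij}c_i\tilde\ell_j^2\in\re[x]_{2k}
\]
vanishes on $V$ together with its gradient. By Lemma~\ref{lem:square}, $\tilde p\in J_V^2$. All these objects are continuous in $p$. At $p=W$ we have $\tilde g=g$ and $\tilde p=W$.

Let $\Gamma_p$ be the linear map $X\mapsto\tilde g^TX\tilde g$ on symmetric matrices. Its range is $J_V^2$, whose dimension does not depend on $p$ by Lemma~\ref{lem:square}. So its Moore--Penrose inverse $\Gamma_p^+$ is continuous in $p$. The matrix $X\coloneqq I+\Gamma_p^+(\tilde p-\tilde g^T\tilde g)$ satisfies $\Gamma_p(X)=\tilde p$, and it tends to $I$ as $p\to W$. For small $\eta$ we obtain
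\begin{equation}\label{cert}
p=\tilde g^TX\tilde g+\sum_jp(v_j)h_j^2+\sum_{j}\sum_{i\in\mE}\gamma_{ij}c_i\tilde\ell_j^2,
\qquad X\succ0,\quad p(v_j)\ge0 .
\end{equation}
Since $\deg\tilde\ell_j\le k-d_K$, every $w\in\sS_k$ annihilates the last sum. This proves (i).

Now let $\langle p,w\rangle=0$. By \eqref{cert}, $\langle h^2,w\rangle=0$ for all $h\in J_V$. Since $M_k[w]\succeq0$, it follows that $\langle hq,w\rangle=0$ for all $h\in J_V$ and $q\in\re[x]_k$. Applying \eqref{split} to $V$ gives
\[
w=\sum_jt_j[v_j]_{2k},\qquad t_j=\langle\tilde\ell_j^2,w\rangle\ge0 .
\]
The set $V$ is $(k-d_K)$-independent. So the ranks of $M_{k-d_K}[w]$ and $M_k[w]$ both equal the number of positive $t_j$.
\end{proof}

The third lemma contains the convex duality that we need. Let $X$ be a compact metric space and let $a:X\to\re^m$ be continuous. For a continuous function $R\ge0$ on $X$ and $b\in\re^m$, put
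\[
\Lambda(R,b)\coloneqq\{\lambda\in\re^m:\ \lambda^Ta\le R\text{ on }X,\ b^T\lambda\ge0\}.
\]
This is a closed convex set containing $0$.

\begin{lem}\label{lem:dual}
\begin{enumerate}[label=(\roman*)]
\item Suppose $\Lambda(W,b^0)=\{0\}$ and $\rho>0$. If $R\ge0$ is close enough to $W$ uniformly on $X$, and $b$ is close enough to $b^0$, then $\|\lambda\|<\rho$ on $\Lambda(R,b)$.
\item Suppose $R>0$ and $\Lambda(R,b)$ is bounded. Then there are $\lambda^*\in\Lambda(R,b)$ and a finitely atomic measure $\mu$ on $X$ with $\int a\,d\mu=b$ and $\int R\,d\mu=b^T\lambda^*$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Otherwise, by convexity, there are $R_\nu\to W$, $b^\nu\to b^0$ and $\lambda^\nu\in\Lambda(R_\nu,b^\nu)$ with $\|\lambda^\nu\|=\rho$. A limit point of the $\lambda^\nu$ is a nonzero element of $\Lambda(W,b^0)$.

(ii) Let $\lambda^*$ maximize $b^T\lambda$ on $\Lambda(R,b)$, and let $Z$ be the zero set of $R-(\lambda^*)^Ta$. The set $a(Z)$ is compact and $(\lambda^*)^Ta>0$ on $Z$. So the convex cone generated by $a(Z)$ is closed; it is $\{0\}$ if $Z$ is empty. It suffices to show that $b$ lies in this cone. If not, some $\xi$ satisfies $b^T\xi>0$ and $\xi^Ta\le0$ on $Z$. After subtracting a small positive multiple of $\lambda^*$ from $\xi$, we have $b^T\xi>0$ and $\xi^Ta<0$ on $Z$. Then $R-(\lambda^*)^Ta$ is positive on the compact set $\{\xi^Ta\ge0\}$. Hence $\lambda^*+t\xi\in\Lambda(R,b)$ for small $t>0$, contradicting the choice of $\lambda^*$.
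\end{proof}

\begin{prop}\label{prop:anchor}
Let $2k\ge d$. Let $U=\{u_1,\dots,u_r\}\subseteq\Kr$ be spanning and $(k-d_K)$-independent, with well polynomial $W$. Let $b^0=\sum_jt_ja(u_j)$ with all $t_j>0$. There is $\delta>0$ such that the relaxation of order $k$ is exact with length at most $r$ whenever $R\in\sO(W,\delta)$ and $\|b-b^0\|<\delta$. If $b^0=0$, this holds for all $b\in\re^m$.
\end{prop}

\begin{proof}
Let $X=K_0$ be a compact neighborhood of $U$ in $K$, and let $\lambda\in\Lambda(W,b^0)$. Then $\lambda^Ta(u_j)\le0$ for all $j$, while $\sum_jt_j\lambda^Ta(u_j)\ge0$. So $\lambda^Ta$ vanishes on $U$. Each $u_j$ is thus a local minimizer of $W-\lambda^Ta$ on $\Kr$. Since $\nabla W(u_j)=0$, the differential of $\lambda^Ta$ on $\Kr$ vanishes at $u_j$. As $U$ is spanning, $\lambda=0$.

Take $\eta$ from Lemma~\ref{lem:stable}. By Lemma~\ref{lem:dual}(i), there is $\delta\in(0,\eta/2)$ with the following property. For $R\in\sO(W,\delta)$ and $\|b-b^0\|<\delta$, the set $\Lambda(R,b)$ is bounded and $\|\lambda^Ta\|\le\eta/2$ on it. If $b^0=0$, this is true for all $b$, because $\Lambda(R,b)\subseteq\Lambda(R,0)$.

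Take $\lambda^*$ and $\mu$ from Lemma~\ref{lem:dual}(ii). Lemma~\ref{lem:stable} applies to $p=R-(\lambda^*)^Ta$. So $\lambda^*$ is feasible for \eqref{dk}, and every feasible $w$ of \eqref{pk} satisfies
\[
\langle R,w\rangle=b^T\lambda^*+\langle p,w\rangle\ge b^T\lambda^*.
\]
Thus $\phi_k$ and $\psi_k$ are at least $b^T\lambda^*$. Both are at most $\phi^*$, and $\phi^*\le\int R\,d\mu=b^T\lambda^*$. Hence the three values agree and are attained. Every minimizer $w$ has $\langle p,w\rangle=0$, and Lemma~\ref{lem:stable}(ii) completes the proof.
\end{proof}

Let $\sC$ be the convex cone generated by $a(K)$. By the Richter--Tchakaloff theorem \cite{BaT}, the MRP is feasible exactly when $b\in\sC$. For such $b$, let $r_{\min}(b)\le m$ be the least length of a solution. We now state the main theorem on moment recovery.

\begin{thm}\label{thm:mrp}
Suppose Assumption~\ref{ass} holds. The set $K$ need not be compact.
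\begin{enumerate}[label=(\roman*)]
\item Let $b^0$ be an interior point of $\sC$ and let $k\ge d+d_K+1$. There are a nonempty open set $\Omega\subseteq\Sigma[x]_{2k}$ and a neighborhood $B$ of $b^0$ such that the relaxation of order $k$ is exact for all $R\in\Omega$ and $b\in B$. For each $b\in B$ and almost every $R\in\Omega$, the length is at most $m$.
\item For almost every $b\in\sC$ and every $k\ge d+d_K$, there is a nonempty open set $\Omega\subseteq\Sigma[x]_{2k}$ such that, for all $R\in\Omega$, the relaxation of order $k$ is exact and every minimizer has length $r_{\min}(b)$.
\item If $\sC=\re^m$, then one can take $B=\re^m$ in {\rm(i)}.
\end{enumerate}
\end{thm}

\begin{proof}
(i) The cone generated by $a(\Kr)$ is convex and dense in $\sC$, so it has the same interior as $\sC$. Choose $m$ regular points whose images under $a$ form a basis of $\re^m$. Subtracting a small positive multiple of the sum of these images from $b^0$ leaves a point of that cone. This gives a finite set $Y\subseteq\Kr$ and weights $t_u>0$ such that $a(Y)$ spans $\re^m$ and $b^0=\sum_{u\in Y}t_ua(u)$.

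We next pass to a $(d+1)$-independent subset of $Y$. The use of a degree gap to produce an ideal is borrowed from \cite[Lemma~3.5]{NieA}. Put
\[
E=\spn\{[u]_{d+1}:u\in Y\},\qquad y^0=\sum_{u\in Y}t_u[u]_{d+1},
\]
and define $\pi:E\to\re^m$ by $\pi(y)=(\langle a_i,y\rangle)_i$. For a $(d+1)$-independent set $U\subseteq Y$, let $P_U$ be the set of combinations of the $[u]_{d+1}$, $u\in U$, with strictly positive coefficients; here $P_\emptyset=\{0\}$. Since all $t_u>0$, Carath\'eodory's theorem shows that these finitely many sets cover a neighborhood of $y^0$ in $E$. So for some $U$, the set $P_U\cap(y^0+\ker\pi)$ affinely spans $y^0+\ker\pi$. For this $U$, the vector $b^0$ is a strictly positive combination of $a(U)$, and
\begin{equation}\label{fiber}
y^0+\ker\pi\subseteq\spn\{[u]_{d+1}:u\in U\}.
\end{equation}

Let $\mathfrak a$ be the space of restrictions to $Y$ of the polynomials $h\in\re[x]_{d+1}$ that vanish on $U$. By \eqref{fiber}, such an $h$ annihilates $y^0$ and $\ker\pi$. The first fact says that $\sum_{u\in Y}t_uh(u)=0$. The second says that $h$ agrees on $Y$ with some $\lambda^Ta$, which has degree at most $d$. Hence $\mathfrak a$ is closed under multiplication by each $x_i$, and so by every polynomial. If $h\in\mathfrak a$, then $h^2\in\mathfrak a$ and $\sum_{u\in Y}t_uh(u)^2=0$. Thus $\mathfrak a=0$. In particular, if $\lambda^Ta$ vanishes on $U$, then it vanishes on $Y$, and $\lambda=0$. So $U$ is spanning.

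Apply Proposition~\ref{prop:anchor} to $U$, and let $\Omega$ consist of the interior points of $\Sigma[x]_{2k}$ at distance less than $\delta$ from $W$. This proves exactness.

For the length, fix $b\in B$. The value $\phi_k$ is a finite concave function of $R\in\Omega$, and every minimizer $w$ is a supergradient of it. So the minimizer is unique for almost every $R$. Let $v_j$ be its atoms. The vectors $[v_j]_{2k}$ are independent, by flatness. If $\sum_js_ja(v_j)=0$, then the two vectors $w\pm\epsilon\sum_js_j[v_j]_{2k}$ are feasible for small $\epsilon$, and hence optimal. Uniqueness forces $s=0$. Thus the $a(v_j)$ are independent, and there are at most $m$ atoms.

(ii) For $1\le r\le m$, let $B_r=\Phi_r\big((\Kr)^r\times(0,\infty)^r\big)$. Exclude the origin, the sets $\overline{B_r}\setminus B_r$ and the critical values of the maps $\Phi_r$. Together these form a null set. Let $b\in\sC$ lie outside it, and put $r=r_{\min}(b)$. Since $\Kr$ is dense, $b\in\overline{B_r}$. Hence $b=\Phi_r(u,t)$ with all $t_j>0$. Since $b$ is a regular value, $U=\{u_1,\dots,u_r\}$ is spanning. The vectors $a(u_j)$ are independent, as otherwise Carath\'eodory's theorem would give a shorter solution. So $U$ is $d$-independent, and Proposition~\ref{prop:anchor} applies with $b^0=b$. No minimizer can be shorter than $r_{\min}(b)$.

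(iii) Run the proof of (i) with $b^0=0$, and use the last assertion of Proposition~\ref{prop:anchor}.
\end{proof}

The theorem allows one to resample the objective instead of raising the order. Fix $k=d+d_K+1$, and draw objectives $R=[x]_k^TG^TG[x]_k$ with independent square Gaussian matrices $G$. Each draw lies in $\Omega$ with the same positive probability. So for every interior $b$, a flat minimizer appears after finitely many draws almost surely. For almost every feasible $b$, so does a shortest solution. We give no estimate for the number of draws.

\begin{exm}\label{ex:dense}
The set $\Omega$ cannot in general be dense in $\Sigma[x]_{2k}$. Let $K$ be the unit sphere, $m=1$, $a_1=1$, $b=1$, and $n,k\ge3$. By Hilbert's theorem (see \cite{Rez}), there is a nonnegative form $h$ of degree $2k$ that is not SOS. For large $M$, the polynomial $R_0=h+M(1+\|x\|^2)^k$ lies in the interior of $\Sigma[x]_{2k}$.

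Send each $p\in\re[x]_{2k}$ to the form of degree $2k$ that agrees on $K$ with the even part of $p$. This linear map takes $Q_k$ into the closed cone of SOS forms, as one sees by splitting each squared polynomial into its even and odd parts. Exactness for $R$ gives $R-\min_KR\in Q_k$. If $R_0$ were a limit of such $R$, then $h-(\min_Kh)\|x\|^{2k}$ would be SOS, and so would $h$. Hence order $k$ fails on a neighborhood of $R_0$.
\end{exm}

\begin{exm}
The order in Theorem~\ref{thm:mrp}(ii) cannot be lowered. Let $K\subseteq\re$ be given by $x(x-1)\cdots(x-d)=0$, and let $a=(1,x,\dots,x^d)$. Each interior $b$ has exactly one solution, which has $d+1$ atoms. A flat minimizer therefore has $\rank M_{k-d_K}[w]=d+1$, which requires $k\ge d+d_K$.
\end{exm}

\section{Recovery for positive $K$-decomposable tensors}\label{sec:pos}

From now on, $\|x\|^2-1$ is one of the equality constraints in \eqref{K}. The role of $a$ is played by the forms
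\[
f=(f_1,\dots,f_m),\qquad f_i(x)=\langle\mF_i,x^{\otimes d}\rangle .
\]
With positive weights, \eqref{trp} is the MRP for $f$, so Theorem~\ref{thm:mrp} applies to it. For odd $d$ and symmetric $K$, we can also give a short length with an objective that does not depend on $b$.

Let $r_0$ be the least cardinality of a spanning set. Each point of the sphere imposes at most $n$ linear conditions on $\lambda$, and $f(\Kr)$ spans $\re^m$. So $m/n\le r_0\le m$.

\begin{lem}\label{lem:r0}
\begin{enumerate}[label=(\roman*)]
\item For almost every $b\in\re^m$, every solution of \eqref{trp}, with weights of any signs, has at least $r_0$ terms.
\item There is a spanning set $\{u_1,\dots,u_{r_0}\}$ for which the vectors $f(u_j)$ are linearly independent.
\end{enumerate}
\end{lem}

\begin{proof}
(i) For $r<r_0$, every point is critical for $\Phi_r$. So the image of $\Phi_r$ is a null semialgebraic set, and its closure is null. This closure contains every $b$ that has a solution with $r$ terms.

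(ii) Among the spanning sets with $r_0$ points, take one that maximizes the rank of the vectors $f(u_j)$. Suppose some $f(u_j)$ lies in the span $E$ of the others. The set remains spanning when $u_j$ is replaced by a nearby point $u\in\Kr$. By maximality, $f(u)\in E$ for all such $u$. Thus any $\lambda^Tf$ that vanishes at the other points vanishes on $K$ near $u_j$. The other points then form a smaller spanning set, a contradiction.
\end{proof}

\begin{thm}\label{thm:odd}
Suppose $d$ is odd, $\Kr=-\Kr$ and $k\ge d+d_K+1$. Let $U$ be as in Lemma~\ref{lem:r0}(ii), and let $W$ be a well polynomial for $U\cup(-U)$. There is $\delta>0$ such that \eqref{pk}--\eqref{dk} is exact with length at most $2r_0$ for all $R\in\sO(W,\delta)$ and all $b\in\re^m$.
\end{thm}

\begin{proof}
There are forms $\ell_j\in\spn\{f_1,\dots,f_m\}$ with $\ell_j(u_l)=\delta_{jl}$. The polynomials $\ell_j(x)(u_j^Tx\pm1)/2$ are Lagrange polynomials for $U\cup(-U)$. So this set is $(d+1)$-independent, and it is spanning. Since $\sum_j\big(f(u_j)+f(-u_j)\big)=0$, Proposition~\ref{prop:anchor} applies with $b^0=0$.
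\end{proof}

\begin{exm}
Let $K=\{x\ge0,\ \|x\|^2=1\}$, and let the equations prescribe all entries of $\mA$. Then $\sC$ is the cone of completely positive tensors, and Assumption~\ref{ass} holds. By Theorem~\ref{thm:mrp}(ii), for almost every completely positive tensor, order $d+1$ returns a shortest completely positive decomposition on an open set of objectives.
\end{exm}

\section{General tensor recovery}\label{sec:gen}

We now allow weights of both signs in \eqref{trp}. As in \cite{HNW}, we minimize $\int R_1\,d\mu_1+\int R_2\,d\mu_2$ over pairs of measures on $K$ with $\int f\,d\mu_1-\int f\,d\mu_2=b$. The relaxations of order $k$ are
\begin{equation}\label{tpk}
\left\{\begin{array}{cl}
\min&\langle R_1,w\rangle+\langle R_2,v\rangle\\
\st&\langle f_i,w-v\rangle=b_i\ (i=1,\dots,m),\quad w,v\in\sS_k,
\end{array}\right.
\end{equation}
\begin{equation}\label{tdk}
\left\{\begin{array}{cl}
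\max&b^T\lambda\\
\st&R_1-\lambda^Tf\in Q_k,\quad R_2+\lambda^Tf\in Q_k.
\end{array}\right.
\end{equation}
Exactness is defined as before, with both $w$ and $v$ required to be flat. The length of a minimizer is $\rank M_k[w]+\rank M_k[v]$. Its atoms solve \eqref{trp} with at most that many terms.

\begin{prop}\label{prop:signed}
Let $2k\ge d$. Let $U_1,U_2\subseteq\Kr$ be nonempty $(k-d_K)$-independent sets, with well polynomials $W_1,W_2$. Suppose $U_1\cup U_2$ is spanning and
\begin{equation}\label{balance}
\sum_{u\in U_1}t_uf(u)=\sum_{u\in U_2}t'_uf(u)\qquad\text{for some weights }t_u,t'_u>0 .
\end{equation}
There is $\delta>0$ such that \eqref{tpk}--\eqref{tdk} is exact with length at most $|U_1|+|U_2|$ for all $R_1\in\sO(W_1,\delta)$, $R_2\in\sO(W_2,\delta)$ and $b\in\re^m$. The same $\delta$ works when $f$ is replaced by any linearly independent family in $\spn\{f_1,\dots,f_m\}$.
\end{prop}

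\begin{proof}
We use Lemma~\ref{lem:dual} on $X=K\times\{1,2\}$. The map $a$ is $f$ on the first copy of $K$ and $-f$ on the second. The functions $W$ and $R$ are $W_i$ and $R_i$ on the $i$th copy.

Let $\lambda\in\Lambda(W,0)$, that is, $-W_2\le\lambda^Tf\le W_1$ on $K$. Then $\lambda^Tf\le0$ on $U_1$ and $\lambda^Tf\ge0$ on $U_2$. By \eqref{balance}, $\lambda^Tf$ vanishes on both sets. As in Proposition~\ref{prop:anchor}, its differential vanishes there too, so $\lambda=0$.

Let $\eta$ be valid in Lemma~\ref{lem:stable} for both $U_1$ and $U_2$, with $K_0=K$. By Lemma~\ref{lem:dual}(i), there is $\delta\in(0,\eta/2)$ such that, for $R_i\in\sO(W_i,\delta)$,
\begin{equation}\label{small}
h\in\spn\{f_1,\dots,f_m\},\quad -R_2\le h\le R_1\text{ on }K
\quad\Longrightarrow\quad\|h\|\le\eta/2 .
\end{equation}
So $\Lambda(R,b)$ is bounded for every $b$. Lemma~\ref{lem:dual}(ii) gives $\lambda^*\in\Lambda(R,b)$ and a feasible pair of measures with objective value $b^T\lambda^*$. By \eqref{small}, Lemma~\ref{lem:stable} applies to $p_1=R_1-(\lambda^*)^Tf$ and to $p_2=R_2+(\lambda^*)^Tf$. Hence $\lambda^*$ is feasible for \eqref{tdk}, and the objective of \eqref{tpk} at a feasible pair equals
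\[
b^T\lambda^*+\langle p_1,w\rangle+\langle p_2,v\rangle\ge b^T\lambda^* .
\]
Thus all three values equal $b^T\lambda^*$ and are attained. At a minimizer, $\langle p_1,w\rangle=\langle p_2,v\rangle=0$, and Lemma~\ref{lem:stable}(ii) gives flatness and the length. The argument after \eqref{small} applies without change to any independent family in the span of the $f_i$.
\end{proof}

Call $K$ \emph{solid} if $\|x\|^2=1$ is its only equality constraint. Then $\Kr$ is a nonempty open subset of the sphere. For a finite set $U\subseteq\re^n\setminus\{0\}$, put
\[
T_U\coloneqq\spn\Big\{\tfrac{d}{dt}(u+t\xi)^{\otimes d}\big|_{t=0}:\ u\in U,\ \xi\in\re^n\Big\}\subseteq\Sym^d(\re^n).
\]
Its dimension is the rank of the map $h\mapsto(\nabla h(u))_{u\in U}$ on forms of degree $d$. It does not change when the points are rescaled. Suppose $K$ is solid and $U\subseteq\Kr$. By Euler's identity, $U$ is spanning if and only if the orthogonal projections of $\mF_1,\dots,\mF_m$ to $T_U$ are independent. Hence
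\begin{equation}\label{crit}
\dim T_U\ge m\quad\Longrightarrow\quad U\text{ is spanning for generic }\mF_1,\dots,\mF_m .
\end{equation}

\begin{thm}\label{thm:trp}
In each case below, there are $W\in\Sigma[x]_{2k}$ and $\delta>0$ such that \eqref{tpk}--\eqref{tdk} is exact with length at most $2r$ for all $R_1,R_2\in\sO(W,\delta)$ and all $b\in\re^m$.
\begin{enumerate}[label=(\roman*)]
\item The set $K$ and the forms $f_i$ are arbitrary, subject to Assumption~\ref{ass}; the order is any $k\ge d+d_K$; and $r=r_0$.
\item The set $K$ is solid and the $\mF_i$ are generic; the order is $k=\lceil d/2\rceil\ge d_K$; and $r=\lceil m/n\rceil\le N_{k-d_K}$.
\end{enumerate}
\end{thm}

\begin{proof}
We apply Proposition~\ref{prop:signed} with $U_1=U_2=U$, so that \eqref{balance} is trivial. For (i), take $U$ from Lemma~\ref{lem:r0}(ii). It is spanning and $d$-independent.

For (ii), put $e=k-d_K$, so that $2e+1\le d$. Since $K$ is solid and $r\le N_e$, there are $u_1,\dots,u_r\in\Kr$ and forms $\ell_j$ of degree $e$ with $\ell_j(u_l)=\delta_{jl}$. Put $h_j=\ell_j^2\,(u_j^Tx)^{d-1-2e}$. The form $(\xi^Tx)h_j$ has degree $d$. Its gradient is zero at $u_l$ for $l\ne j$, and at $u_j$ it equals $(I+\nabla h_j(u_j)u_j^T)\xi$. By Euler's identity, this matrix has determinant $d$. Hence $\dim T_U=nr\ge m$ for $U=\{u_1,\dots,u_r\}$, and \eqref{crit} applies.
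\end{proof}

In (ii) the order is the lowest one, and the objectives have the degree used in \cite{HNW}. For solid $K$, we may also apply (i) to a basis of all forms of degree $d$. By the last assertion of Proposition~\ref{prop:signed}, one pair of objectives, depending only on $K$ and $d$, then makes order $d+d_K$ exact for \emph{every} TRP on $K$ with independent equations.

The number $\delta$ need not be known in advance. One can take $R_1=R_2=W+\epsilon\|[x]_k\|^2$ and halve $\epsilon$ until a flat minimizer is found. The size of the semidefinite program stays fixed, and the number of halvings is bounded independently of $b$.

\begin{exm}
The factor $2$ in Theorem~\ref{thm:trp}(i) is sharp. Let $K$ be the sphere, $n,d\ge2$, and $f_i=x_1^{d-1}x_i$ for $i=1,\dots,n$. The first coordinate vector forms a spanning set, so $r_0=1$. If $b_1=0$ and $b\ne0$, then \eqref{trp} has no solution with one term.
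\end{exm}

\subsection*{Nearly shortest decompositions}

For generic equations, the factor $2$ can be removed asymptotically. We need a relation \eqref{balance} in which a point contributes, on average, almost $n$ to the dimension of $T_{U_1\cup U_2}$. We obtain it from generic linear images of one small configuration.

The first lemma is the stationarity argument of \AA dlandsvik \cite{Adl}, in the form given by Blomenhofer and Casarotti \cite{BC}. We include a proof over $\re$. The group $GL_n(\re)$ acts on $\Sym^e(\re^n)$ by $G\cdot u^{\otimes e}=(Gu)^{\otimes e}$, and this representation is irreducible.

\begin{lem}\label{lem:translate}
Let $T\subseteq\Sym^e(\re^n)$ be a subspace of dimension $\tau\ge1$, and let $G_1,\dots,G_\kappa\in GL_n(\re)$ be generic.
\begin{enumerate}[label=(\roman*)]
\item If $\kappa\tau+\tau^2\le N_e$, then the sum $G_1T+\dots+G_\kappa T$ is direct.
\item If $m\le N_e$ and $\kappa\ge\frac m\tau\big(1+\frac{\tau^2}{N_e}\big)$, then this sum has dimension at least $m$.
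\end{enumerate}
\end{lem}

\begin{proof}
For $G=(G_1,\dots,G_\kappa)$, put $A(G)=\sum_iG_iT$ and $B(G)=T\cap A(G)$. Let $D(\kappa)$ be the maximal, hence generic, dimension of $A(G)$. Put $\Delta_\kappa=D(\kappa+1)-D(\kappa)$. Multiplying all matrices on the left by one invertible matrix preserves dimensions. So $\dim(T+A(G))=D(\kappa+1)$ and $\dim B(G)=\tau-\Delta_\kappa$ for generic $G$. It follows that $\tau=\Delta_0\ge\Delta_1\ge\cdots\ge0$.

Suppose $\Delta_{\kappa+1}=\Delta_\kappa<\tau$. For generic $G_1,\dots,G_{2\kappa}$, comparing dimensions of nested spaces gives
\begin{align*}
B(G_1,\dots,G_\kappa)&=B(G_1,\dots,G_{\kappa+1})=B(G_2,\dots,G_{\kappa+1})\\
&=\dots=B(G_{\kappa+1},\dots,G_{2\kappa}).
\end{align*}
Fixing the first $\kappa$ matrices, we find a nonzero tensor $\mathcal Y$ that lies in $A(G)$ for generic $G$. For each invertible $P$, we then have $P\cdot\mathcal Y\in P\cdot A(P^{-1}G)=A(G)$ for generic $G$. By irreducibility, finitely many tensors $P\cdot\mathcal Y$ span $\Sym^e(\re^n)$. Hence $D(\kappa)=N_e$.

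The sequence $(\Delta_\kappa)$ therefore consists of some number $\kappa_0$ of terms equal to $\tau$, then at most $\tau-1$ strictly decreasing positive terms, and then zeros. Its sum is $N_e$. So $\kappa_0\tau\le N_e\le\kappa_0\tau+\tau^2$, which proves (i). Also, $D(\kappa_1)=N_e$ for some $\kappa_1\le N_e/\tau+\tau$. By concavity, $D(\kappa)\ge\min\{N_e,\kappa N_e/\kappa_1\}$, which proves (ii).
\end{proof}

The second lemma supplies the configuration. Its proof uses a duality of Cayley--Bacharach type (see \cite{EGH}).

\begin{lem}\label{lem:config}
Let $d\ge3$, $q\ge1$, $p=2q+2\le n$ and $s=(d-2)(q+2)^2$. There are a set $Z\subseteq\{x\in\re^n:x_1=1\}$ of $s$ points and nonzero weights $\omega_z$ with the following properties, where $Z_\pm=\{z\in Z:\pm\omega_z>0\}$.
\begin{enumerate}[label=(\roman*)]
\item $\sum_{z\in Z}\omega_zz^{\otimes d}=0$. In particular, $Z_+$ and $Z_-$ are nonempty.
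\item For $d/2\le e\le d$, the tensors $z^{\otimes e}$ with $z\in Z_+$ are linearly independent, and so are those with $z\in Z_-$.
\item $\dim T_Z\ge(n-p)(s-p)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $Y\subseteq\re^q$ consist of the origin, the $q$ coordinate vectors and $(-1,\dots,-1)$. Give the origin weight $-(q+1)$ and the other points weight $1$. These weights annihilate affine functions. Let $P=\{0,1,\dots,d-3\}$, and give $i\in P$ weight $(-1)^i\binom{d-3}{i}$. These weights annihilate polynomials of degree less than $d-3$. Put
\[
Z=\{1\}\times Y\times Y\times P\times\{0\}^{n-p},
\]
with the product weights $\omega$. A monomial that is not annihilated by $\omega$ has degree at least $2+2+(d-3)=d+1$. This proves (i).

Let $H(i)$ be the dimension of the restriction of $\re[x]_i$ to $Z$. Since $x_1=1$ on $Z$, forms of degree $i$ give the same space of functions. The functions on $Y$ have the basis $1,y_1,\dots,y_q,\|y\|^2$, because the weights on $Y$ do not annihilate $\|y\|^2$. The functions on $P$ have the basis $1,t,\dots,t^{d-3}$. Products of these form a basis of the functions on $Z$, and the list of their degrees is symmetric under $i\mapsto d+1-i$. Therefore
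\begin{equation}\label{CB}
H(e)+H(d-e)\ge s\qquad(0\le e\le d).
\end{equation}

The weight vectors on $Z$ that annihilate $\re[x]_e$ form a space of dimension $s-H(e)$. By (i), it contains the vectors $(h(z)\omega_z)_z$ with $h\in\re[x]_{d-e}$, which form a space of dimension $H(d-e)$. By \eqref{CB}, the two spaces coincide. Let $e\ge d/2$, and suppose such a vector is supported on $Z_+$. Then $h$ vanishes on $Z_-$, and $\sum_z\omega_zh(z)^2=0$ because $\deg h^2\le d$. So $h$ vanishes on $Z$. The same argument works for $Z_-$. This proves (ii).

For $i>p$ and a form $h$ of degree $d-1$, the gradient of $x_ih$ at $z\in Z$ is $h(z)$ times the $i$th coordinate vector. So $\dim T_Z\ge(n-p)H(d-1)$. Finally, \eqref{CB} gives $H(d-1)\ge s-H(1)\ge s-p$.
\end{proof}

\begin{thm}\label{thm:short}
There are absolute constants $C$ and $n_0$ with the following property. Let $K$ be solid, $n\ge n_0$ and $d\ge3$. Let the integers $e$ and $m$ satisfy
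\[
d/2\le e\le d-1,\qquad dn\le m\le\min\{N_d,\ nN_e/2\}.
\]
Put $k=e+d_K$ and $\theta=\max\{n^{-1/5},(dn/m)^{1/3}\}$. Then there are $W_1,W_2\in\Sigma[x]_{2k}$, depending only on $K,d,e,m$, such that the following holds. For generic $\mF_1,\dots,\mF_m$, there is $\delta>0$ for which \eqref{tpk}--\eqref{tdk} is exact with length at most
\[
(1+C\theta)\,\frac mn
\]
for all $R_1\in\sO(W_1,\delta)$, $R_2\in\sO(W_2,\delta)$ and $b\in\re^m$. If $m=N_d$, this holds for every basis $\mF_1,\dots,\mF_m$.
\end{thm}

The choice $e=d-1$ is allowed for every $m\in[dn,N_d]$, because $nN_{d-1}/N_d=nd/(n+d-1)\ge2$ for $n\ge4$ and $d\ge3$.

\begin{proof}
Put $q=\lfloor1/\theta\rfloor\ge1$. Then $1/q\le2\theta$, $q^5\le n$ and $q^3\le m/(dn)$. For large $n_0$, we have $p=2q+2\le n/2$. Take $Z$ from Lemma~\ref{lem:config}. It has $s\le9dq^2$ points. Put
\[
\tau=\dim T_Z,\qquad
\kappa=\Big\lceil\frac m\tau\Big(1+\frac{\tau^2}{N_d}\Big)\Big\rceil,\qquad r=\kappa s .
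\]

We first bound $r$. For $n\ge5$, the sequence $i^2/N_i$ is nonincreasing in $i\ge2$, since the ratio of consecutive terms is $(i+1)^3/(i^2(n+i))$. As $d\ge3$, $e\ge2$ and $d\le2e$, this gives
\begin{equation}\label{binom}
\frac{d^2}{N_d}\le\frac9{N_3}\le\frac{54}{n^3},\qquad
\frac{d^2}{N_e}\le\frac{16}{N_2}\le\frac{32}{n^2}.
\end{equation}
Since $\tau\le ns$, we get $\tau^2/N_d\le81\cdot54\,q^4/n\le4374/q$. We also have
\[
\frac n{n-p}\le1+\frac8q,\qquad\frac s{s-p}\le1+\frac2q,\qquad s\le\frac9q\cdot\frac mn .
\]
By Lemma~\ref{lem:config}(iii), it follows that
\begin{equation}\label{rbound}
r\le\frac{sm}{(n-p)(s-p)}\Big(1+\frac{\tau^2}{N_d}\Big)+s\le(1+C\theta)\frac mn
\end{equation}
for an absolute constant $C$. Next, $m/n\le N_e/2$ and \eqref{binom} give
\[
\frac{\theta m}{nN_e}\le\max\big\{n^{-1/5},(32/n^2)^{1/3}\big\},
\qquad\frac{s^2}{N_e}\le81\cdot32\,n^{-6/5}.
\]
Both bounds tend to zero as $n\to\infty$. So for a large absolute $n_0$, \eqref{rbound} implies
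\begin{equation}\label{room}
\kappa s+s^2\le N_e .
\end{equation}

Fix $u_0\in\Kr$. The linear map $x\mapsto x_1u_0$ sends all of $Z$ to $u_0$. Choose generic invertible matrices $G_1,\dots,G_\kappa$ close to this map. Then the sets
\[
U_1=\Big\{\frac{G_iz}{\|G_iz\|}:\ i\le\kappa,\ z\in Z_+\Big\},\qquad
U_2=\Big\{\frac{G_iz}{\|G_iz\|}:\ i\le\kappa,\ z\in Z_-\Big\}
\]
lie in $\Kr$. We check the hypotheses of Proposition~\ref{prop:signed}.

By Lemma~\ref{lem:config}(ii), the span of the $z^{\otimes e}$ with $z\in Z_+$ has dimension $|Z_+|\le s$. By \eqref{room} and Lemma~\ref{lem:translate}(i), the sum of its images under the $G_i$ is direct. So the listed points of $U_1$ are distinct, and $U_1$ is $e$-independent. The same holds for $U_2$, and $|U_1|+|U_2|=r$.

Lemma~\ref{lem:config}(i) gives \eqref{balance}, with the weights $|\omega_z|\,\|G_iz\|^d$, for every choice of the $\mF_i$. Finally, $T_{U_1\cup U_2}=\sum_iG_iT_Z$ has dimension at least $m$ by Lemma~\ref{lem:translate}(ii). By \eqref{crit}, $U_1\cup U_2$ is spanning for generic $\mF_i$. If $m=N_d$, then $T_{U_1\cup U_2}=\Sym^d(\re^n)$, so it is spanning for every basis. Proposition~\ref{prop:signed} and \eqref{rbound} finish the proof.
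\end{proof}

The length in Theorem~\ref{thm:short} is optimal up to the factor $1+C\theta$, by Lemma~\ref{lem:r0}(i) and $r_0\ge m/n$. The same count bounds the order from below, whatever the objectives are.

\begin{prop}\label{prop:lower}
Suppose that, for a set of $b$ of positive measure, \eqref{tpk} has a feasible pair whose two members have flat truncations of degree at least $d$. Then
\[
m\le2n\binom{n+k-d_K}{n}.
\]
In particular, if $m=N_d$, $d$ is fixed and $n$ is large, then $k\ge d-1+d_K$.
\end{prop}

\begin{proof}
The measure of a flat truncation has at most $\dim\re[x]_{k-d_K}$ atoms. So \eqref{trp} has a solution with at most twice that many terms. By Lemma~\ref{lem:r0}(i), this number is at least $r_0\ge m/n$. For the last claim, note that $N_d\ge n^d/d!$, while the right hand side is $O(n^{d-1})$ if $k-d_K\le d-2$.
\end{proof}

\begin{exm}
Let $K$ be the unit sphere and $d=3$, and prescribe all entries of $\mA$. For large $n$, one pair of sextic objectives makes the relaxation of order $3$ exact for every real symmetric tensor of order three. It returns a decomposition with at most $n^2/6+O(n^{9/5})$ terms, whereas $m$ is about $n^3/6$. For almost every tensor, no decomposition has fewer than $n^2/6$ terms, and no choice of objectives gives flat minimizers at order $2$.
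\end{exm}

\section{Conclusion}

With objectives near well polynomials, Moment-SOS relaxations for moment and tensor recovery are exact at an order determined by the degrees alone. No optimality conditions or archimedean property have to be assumed. For general tensor recovery, the objectives do not depend on the right hand side, and for generic equations the length is asymptotically optimal. We have not treated moment data on the boundary of the feasible cone. We have also not estimated the radius $\delta$ or the size of the recovered weights, which may be large and nearly cancel. These quantities govern the numerical conditioning of the method.

\end{document}
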